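# Bayesian Exploration with Sample Complexity Sublinear in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the quality of a prior, such as one learned from earlier tasks, controls the sample complexity of exploration in a new finite MDP. Fu, Yu, Littman and Konidaris gave the bound $\tilde O\big(S^2A^2d_\pi/(\delta\epsilon^3(1-\gamma)^6)\big)$, where $d_\pi$ is a prior-mass radius. We replace the radius by the *policy mass* $w$: the prior probability of drawing a model whose optimal policy is also optimal for the true task. The transitions and values of that model may be arbitrarily wrong. We give an agent that is $\epsilon$-optimal on all but $\tilde O\big(\sqrt S/(w\epsilon^2(1-\gamma)^3)\big)$ steps. When $\epsilon(1-\gamma)\le 1/S$, the number is also $\tilde O\big(\sqrt{SA/w}/(\epsilon^2(1-\gamma)^3)\big)$. Lower bounds match these rates up to logarithmic factors for constant $w\le1/2$ and for $w$ of order $1/(SA)$.

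## 1 Introduction

A lifelong reinforcement-learning agent meets related tasks one after another. A Bayesian agent summarizes the earlier tasks in a prior for the next one. Two questions follow: what must this prior get right, and how much exploration does it then save?

Fu et al. [1] answer them for a prior that puts nearly all of its mass very close to the true dynamics. Bounds for finite model classes [2, 3] also need a candidate model that is numerically accurate. Related tasks, however, can call for the same behavior while having quite different dynamics. For such tasks, the best guarantee we know comes from running a tabular algorithm on the actions that the candidates recommend. That guarantee is at least linear in the number of states.

We show that it is enough for the prior to get the behavior right with some probability $w$. Our results go beyond earlier work in two ways. **1)** We prove a bound in which the number of states enters through its square root, with no assumption on the accuracy of any model (Theorem 4.6). For $w\ge1/A$, it improves the tabular guarantee by a factor of $\sqrt S$. **2)** We prove that the square root is necessary (Proposition 4.7). For constant $w\le1/2$, the minimax sample complexity is therefore
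$$\tilde\Theta\left(\frac{\sqrt S}{\epsilon^2(1-\gamma)^3}\right).$$

We also determine what the radius of [1] alone can guarantee. Below a threshold of order $\epsilon^2(1-\gamma)^3$, no mistakes are needed. Above it, the prior-free lower bound returns (Section 4.3).

## 2 Background

Fix $S$ states, $A$ actions and a discount factor $\gamma\in(0,1)$. A *model* $p$ assigns to each state–action pair a joint law of the next state and a reward in $[0,1]$. Let $\sigma_p$ be a deterministic stationary optimal policy of $p$, with ties broken by a fixed rule. The agent holds a prior $\pi$ over models. It interacts with the true task $q$ along one trajectory, without resets.

Let $\mathcal F_t$ be the history up to state $s_t$, including the agent's random choices in earlier steps, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The agent's value is $V^t=\mathbb E_t\sum_{i\ge0}\gamma^ir_{t+i}$. Step $t$ is a *mistake* if $V^t<V^*(s_t)-\epsilon$. The *sample complexity of exploration* is a high-probability bound on the total number of mistakes. We write
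$$H=\frac1{1-\gamma},\qquad \alpha=\epsilon(1-\gamma)\in(0,1],\qquad \kappa=\frac{\alpha^2}{H}=\epsilon^2(1-\gamma)^3 .$$
Lower-case values $v=(1-\gamma)V$ lie in $[0,1]$. Values refer to $q$ unless another model is indicated.

Put $\mathrm{KL}(q\|p)=\max_{s,a}\mathrm{KL}\big(q(\cdot|s,a)\,\|\,p(\cdot|s,a)\big)$. The *prior-mass radius* is
$$d_\pi=\inf\big\{d:\ \pi\{p:\mathrm{KL}(q\|p)\le d\}\ge e^{-d}\big\}.$$
Proposition 4.4 of [1] states the sample complexity
$$\tilde O\left(\frac{S^2A^2d_\pi}{\delta\epsilon^3(1-\gamma)^6}\right).\tag{1}$$
We read its accuracy as $4\epsilon$, as in the theorem of [4] from which it is derived. The derivation uses Lemma 4.3 of [1], whose denominator is positive only when
$$d_\pi<\frac{\delta\epsilon^2(1-\gamma)^4}{SA}.\tag{2}$$

## 3 Related work

Without a prior, the sample complexity is $\Omega(SA/\kappa)$ [5], and this rate is attained up to logarithms for small $\epsilon$ [6]. Restricting such an algorithm to the actions used by $\tilde O(1/w)$ sampled policies gives $\tilde O(S\min\{A,1/w\}/\kappa)$. This is the bound we improve under our hypothesis. The Bayesian analyses in [1, 4] go through posterior concentration at every state–action pair. Goo and Hong [7] obtain minimax leading-order Bayesian regret for posterior sampling under arbitrary priors, which is a different criterion.

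A second line of work transfers models. Lattimore, Hutter and Sunehag [2] obtain $\tilde O(N/\kappa)$ when the task is one of $N$ known models, or is close to one of them in value. Brunskill and Li [3] learn a finite set of separated models across tasks. These bounds do not apply when every candidate model is inaccurate. Feng, Yin and Yang [8] study the usefulness of an approximate model when a simulator is available. The closest hypothesis to ours is that of Azar, Lazaric and Brunskill [9], whose learner receives a list of policies. They bound regret against the best policy in the list, which does not give a finite mistake bound.

We use several existing ideas:

- rollouts of geometric length [10] and the "knows what it knows" interface [11];
- interrupting a policy only for a better one [12];
- randomized elimination under changing means [13];
- total-variance analysis [5, 14];
- for the lower bounds, a two-state gadget on a tree [15] and sparse mixtures from detection theory [16].

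The new step is a reduction in which $T$ exploratory rollouts cause a number of mistakes that grows only as $\sqrt T$.

## 4 Exploration from Policy Mass

Our approach rests on two observations. First, an exploratory step need not be a mistake, because testing a policy is harmless wherever that policy is good. Second, an optimal policy is optimal at all states at once. Evidence against a candidate can therefore be summed over states, long before any one state has enough data to reject it.

**Definition 4.1.** For $\theta\ge0$, a policy $\sigma$ is *$\theta$-good* if $V^\sigma(s)\ge V^*(s)-\theta\epsilon$ for all $s$. The **policy mass** of the prior is
$$w_\theta=\pi\{p:\sigma_p\text{ is }\theta\text{-good}\}.$$

The agent is given $\theta\in[0,1/20]$, $\delta\in(0,1)$ and a lower bound $w>0$ on $w_\theta$. It draws $K=\lceil w^{-1}\ln(4/\delta)\rceil$ models from $\pi$ and keeps their optimal policies $\sigma_1,\dots,\sigma_K$. Write
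$$v_k=v^{\sigma_k},\qquad \Delta_k=v^*-v_k,\qquad \eta=\frac{\alpha}{20},\qquad L=C_0\ln\frac{2SAKH}{\alpha\delta},$$
where $C_0$ is a sufficiently large absolute constant.

A *trial* of $(s,k)$ starts at the current state $s$ and follows $\sigma_k$. After each step it stops with probability $1-\gamma$. Its *score* $Y\in\{0,1\}$ is a Bernoulli variable whose mean is the last reward, so $\mathbb EY=v_k(s)$. Its *regret* is $\Delta_k(s)$. Ending a trial does not reset the environment.

**Definition 4.2.** An *evaluator* holds, for each $(s,k)$, either the mark "unknown" or an estimate $\hat v_k(s)$. It changes only when it receives a trial. It receives only trials of unknown pairs, selected before they start. It has **budget** $T\ge2L$ if, however these trials are selected, the following holds with probability at least $1-\delta/4$: it receives fewer than $T$ trials, and every estimate it ever holds is within $\eta$ of $v_k(s)$.

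**Algorithm 1.** Start with the active set $\mathcal I=\{1,\dots,K\}$ and $z_k=n_k=0$. Start the bandit algorithm Exp3.P [17] with $K$ arms, horizon $4T$ and failure probability $\delta/8$. Whenever no trial is running, act as follows at the current state $s$.

1. If $\mathcal I$ is empty or $4T$ rounds have been completed, follow $\sigma_1$ forever.
2. Otherwise, if some $k\in\mathcal I$ is unknown at $s$, pick one such *challenger* $k$ and play a *round*. Draw a uniform sign $\xi$.
   - If $\xi=-1$, run a trial of $(s,k)$ and give it to the evaluator.
   - If $\xi=+1$, get an arm $j$ from Exp3.P, run a trial of $(s,j)$, and give its score to Exp3.P.
   - In both cases, with $Y$ the score, add $\xi Y$ to $z_k$ and add $1$ to $n_k$. Remove $k$ from $\mathcal I$ if $z_k>\sqrt{2n_kL}+\theta\alpha n_k$.
3. Otherwise take one *exploitation step* with $\sigma_c$, where $c$ is chosen as follows. Keep the previous $c$ if the previous step was an exploitation step and $\hat v_c(s)\ge\max_{k\in\mathcal I}\hat v_k(s)-2\eta$. If not, let $c$ maximize $\hat v_k(s)$ over $\mathcal I$.

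Exp3.P serves as a stand-in for the unknown optimal policy. Each challenger is compared with it in a randomized experiment pooled over all states.

### 4.1 Sample Complexity Analysis

We first bound the amount of exploration, then its regret, and finally the number of mistakes it causes. In the three lemmas the sampled policies are fixed.

**Lemma 4.3.** There are evaluators with budgets
$$T_1=O\left(\frac{SKL}{\alpha^2}\right)\qquad\text{and}\qquad T_2=O\left(\frac{SA(1+S\alpha)L^2}{\alpha^2}\right).$$

The first evaluator averages scores, and the second shares transitions between policies. Algorithm 1 uses the one with the smaller budget, which we call $T$.

Suppose now that one of the sampled policies, with index $\star$, is $\theta$-good. Let $\tau$ be the first time at which an estimate has error above $\eta$, or $\star\notin\mathcal I$, or $4T$ rounds have been completed. Let $\mathcal R$ be the total regret of all trials.

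**Lemma 4.4.** With probability at least $1-\delta/2$, we have $\tau=\infty$ and
$$\mathcal R=O\big(\sqrt{KTL}+\theta\alpha T\big).$$

**Lemma 4.5.** With probability at least $1-2e^{-L}$, either $\tau<\infty$ or the number of mistakes is at most $20H(\mathcal R+2L)/\alpha$.

Lemma 4.5 counts all mistakes, including those in the middle of trials. Unlike the usual PAC-MDP argument, it does not charge for the number of exploratory steps. The three lemmas are proved in Appendices A–C.

**Theorem 4.6.** Let $\theta\in[0,1/20]$ and
$$D=S\min\big\{1/w,\ A\big(1+S\epsilon(1-\gamma)\big)\big\}.$$
For every prior and every task with $w_\theta\ge w$, with probability at least $1-\delta$, Algorithm 1 satisfies $V^t\ge V^*(s_t)-\epsilon$ on all but
$$O\left(\frac{\sqrt{D/w}+\theta D}{\epsilon^2(1-\gamma)^3}\,L^2\right)$$
steps. In particular, if also $\theta\le1/\sqrt S$, the number of mistakes is
$$\tilde O\left(\frac{\sqrt S}{w\,\epsilon^2(1-\gamma)^3}\right)\ \text{ for every }\epsilon,\qquad \tilde O\left(\frac{\sqrt{SA/w}}{\epsilon^2(1-\gamma)^3}\right)\ \text{ for }\epsilon(1-\gamma)\le\frac1S .$$

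*Proof.* No sampled policy is $\theta$-good with probability at most $e^{-wK}\le\delta/4$. Otherwise Lemmas 4.4 and 4.5 apply, and they fail with total probability at most $3\delta/4$. Since $K=O(L/w)$, Lemma 4.3 gives $T=O(DL^2/\alpha^2)$. Hence
$$\mathcal R+2L=O\big((\sqrt{D/w}+\theta D)L^2/\alpha\big).$$
Multiplying by $20H/\alpha$ gives the first claim. Finally, $Dw\le S$, so $\theta D\le\sqrt{D/w}$ when $\theta\le1/\sqrt S$. ∎

### 4.2 Lower Bounds

The next result holds for all agents, including randomized agents that know the prior.

**Proposition 4.7.** There is an absolute constant $c>0$ such that the following holds for $\gamma\ge1/2$, $\alpha\le1/250$ and integers $N\ge2$.

(a) Suppose $N\le\min\{A,S/2\}$. There is a prior such that every agent, on some task with $w_0\ge1/N$, makes at least $c\sqrt{SN}/\kappa$ mistakes with probability at least $1/216$.

(b) Suppose $S\ge2$, $A\ge4$, $N\le SA/12$ and $H\ge16\log_2S$. Then the same statement holds with $cN/\kappa$ mistakes, on a task that also satisfies $d_\pi\le2500\kappa$.

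The proof is in Appendix D. Part (a) with $N=2$ shows that Theorem 4.6 is optimal in $S$, $\epsilon$ and $\gamma$, up to logarithms, for every constant $w\le1/2$.

Part (b) matches the second bound of Theorem 4.6 when $1/w$ is of order $SA$. So, under the stated conditions and up to logarithms, policy mass improves on the prior-free rate exactly when $w\gg1/(SA)$.

### 4.3 Comparison with the Prior-Mass Radius

**Proposition 4.8.**

(a) For every $\theta\ge0$, we have $w_\theta\ge\pi\{p:\mathrm{KL}(q\|p)\le\theta^2\kappa/2\}$.

(b) For every prior, there is a policy that makes no mistakes on any task with $d_\pi<\kappa/8$.

*Proof.* Suppose $\mathrm{KL}(q\|p)\le r$. A trial has mean length $H$, so by the chain rule its laws under $q$ and $p$ have divergence at most $Hr$. Pinsker's inequality, applied to the score, gives
$$|v_q^\sigma(s)-v_p^\sigma(s)|\le\sqrt{Hr/2}\qquad\text{for all }\sigma,s.$$
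Thus $\sigma_p$ loses at most $\sqrt{2Hr}=\alpha\sqrt{2r/\kappa}$ in $q$. This proves (a).

For (b), fix any model $q'$ whose radius under $\pi$ is below $\kappa/8$, and follow $\sigma_{q'}$. The balls of radius $r=\kappa/8$ around $q$ and $q'$ each have mass at least $e^{-1/8}>1/2$, so they share a model. The values of $q$ and $q'$ therefore differ by at most $2\sqrt{Hr/2}=\alpha/2$ under every policy. Hence $\sigma_{q'}$ loses at most $\alpha$ in $q$. ∎

By (a), condition (2) implies $w_\theta\ge1/e$ for $\theta=\sqrt{2\delta(1-\gamma)/(SA)}$. For $\delta\le1/800$, it is thus a special case of our hypothesis. By (b) at accuracy $4\epsilon$, the bound (1) can even be replaced by zero throughout the range (2).

The radius cannot give much more. Proposition 4.7(b) with $N=\lfloor SA/12\rfloor$ forces $\Omega(SA/\kappa)$ mistakes already at $d_\pi=O(\kappa)$. There (1) would grow only as $\tilde O(1/\epsilon)$, so no agent satisfies (1) at all radii.

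## 5 Conclusion and Discussion

A prior can make exploration sublinear in the number of states without containing any accurate model. It only has to give reasonable probability to the right behavior. For example, suppose the tasks of a lifelong learner have arbitrary dynamics but share $N$ optimal policies. A uniform prior on one representative task per policy then has policy mass at least $1/N$ on every task.

Some limitations remain. Our upper and lower bounds match at constant $w\le1/2$ and at $w$ of order $1/(SA)$, but the exact rate between them is open. The agent differs from the algorithm of [1] and must be given a lower bound on $w$. We also make no claim about the running time of the second evaluator. The $\sqrt S/w$ bound needs only planning in the sampled models, Exp3.P and sample averages.

## A Proof for Lemma 4.3

Below, $\lesssim$ hides absolute constants that do not depend on $C_0$. Each union bound is over a number of events polynomial in $S,A,K,H,1/\alpha$ and $L$, so it is covered by taking $C_0$ large. We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at most at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

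**First evaluator.** Keep $(s,k)$ unknown until $m=\lceil L/\eta^2\rceil$ of its trials have been received, and then report their mean score. By Hoeffding's inequality, all estimates are accurate except with probability $2SKe^{-2L}\le\delta/4$. Take $T_1=SKm+1$.

**Second evaluator.** The *outcome* of a step in a trial is the next state if the trial continues. If the trial stops, the outcome is a symbol $\mathsf 0$ or $\mathsf 1$ recording the score.

For a state–action pair $x$, let $P_x$ be the law of the outcome and $\mathrm{Var}_x$ the variance under $P_x$. Let $n(x)$ count the outcomes received at $x$. Write $\hat P_x$ for their empirical law and $\widehat{\mathrm{Var}}_x$ for the variance under $\hat P_x$.

Extend each $[0,1]$-valued function $f$ on states by $f(\mathsf0)=0$ and $f(\mathsf1)=1$. Then $v_k(s)=P_xv_k$ for $x=(s,\sigma_k(s))$. Let $\mathcal V_k$ be the set of such $f$ that satisfy
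$$|f(s)-\hat P_xf|\le\sqrt{\frac{2L\,\widehat{\mathrm{Var}}_x(f)}{n(x)}}+\frac{3L}{n(x)}\tag{3}$$
whenever $x=(s,\sigma_k(s))$ has $n(x)\ge1$. The pair $(s,k)$ is unknown if two members of $\mathcal V_k$ differ by more than $\eta$ at $s$. Otherwise the evaluator reports $f(s)$ for any $f\in\mathcal V_k$, or $0$ if the set is empty.

*Step 1: concentration.* Set $T_2=\lceil C_1SA(1+S\alpha)L^2/\alpha^2\rceil$ for a large absolute constant $C_1$, and consider the first $T_2$ trials received. Except with probability $T_2e^{-L}$, each has length at most $\lceil HL\rceil$. All counts are then at most $n_{\max}=T_2\lceil HL\rceil$, and $\ln(1+n_{\max})\le L$.

The successive outcomes at $x$ are i.i.d. with law $P_x$. By [18, Theorem 1], the mean of $n$ i.i.d. variables in $[0,1]$ with empirical variance $\hat V$ is within $\sqrt{2L\hat V/n}+3L/n$ of its expectation, except with probability $3e^{-L}$. Apply this bound and Bernstein's inequality for all counts up to $n_{\max}$. We may then assume that $v_k\in\mathcal V_k$ throughout, and that for every outcome $o$,
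$$|\hat P_x(o)-P_x(o)|\le\sqrt{2LP_x(o)/n(x)}+L/n(x).\tag{4}$$
In particular, all reported estimates are accurate.

*Step 2: residuals.* Fix $f\in\mathcal V_k$ and put $h=f-v_k$. Thus $|h|\le1$ and $h(\mathsf0)=h(\mathsf1)=0$. For $x=(s,\sigma_k(s))$, define
$$\psi(s)=h(s)-P_xh=f(s)-P_xf,\qquad \mu(x)=1/\max\{1,n(x)\}.$$
If $n(x)\ge1$, then
$$\psi(s)=\big(f(s)-\hat P_xf\big)+\big(\hat P_xv_k-v_k(s)\big)+(\hat P_x-P_x)h .$$

The first two terms obey (3). By (4), $\hat P_x(o)\le2P_x(o)+2L\mu(x)$. Hence $\widehat{\mathrm{Var}}_x(f)\lesssim\mathrm{Var}_x(f)+SL\mu(x)$, and likewise for $v_k$. Also $\mathrm{Var}_x(f)\le2\mathrm{Var}_x(v_k)+2\mathrm{Var}_x(h)$.

For the third term, center $h$ at $P_xh$ and use (4) with Cauchy–Schwarz over the $S+2$ outcomes. Altogether,
$$|\psi(s)|\lesssim\sqrt{L\mu(x)\mathrm{Var}_x(v_k)}+\sqrt{SL\mu(x)\mathrm{Var}_x(h)}+SL\mu(x).\tag{5}$$
This also holds when $n(x)=0$, because $|\psi|\le1$.

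*Step 3: unknown pairs lead to pairs with small counts.* Freeze the counts and run a new trial of $(s,k)$, with states $s_i$, pairs $x_i$ and outcomes $o_i$. Let $J$ be the first step at which the trial stops or $\sum_{i\le J}\mu(x_i)\ge1$. Put
$$Z=\sum_{i\le J}\mu(x_i)\le2,\qquad u=\mathbb EZ,\qquad \Psi=\mathbb E\sum_{i\le J}|\psi(s_i)|\le H .$$
We have $h(o_J)=0$ unless $Z\ge1$, so $\mathbb E|h(o_J)|\le u$. Telescoping gives $|h(s)|\le\Psi+u$.

Along the trial, $v_k$ is a martingale in $[0,1]$, so $\mathbb E\sum_{i\le J}\mathrm{Var}_{x_i}(v_k)\le1$. Moreover,
$$\mathrm{Var}_{x_i}(h)\le P_{x_i}h^2-h(s_i)^2+2|\psi(s_i)|,$$
which telescopes to $\mathbb E\sum_{i\le J}\mathrm{Var}_{x_i}(h)\le u+2\Psi$. Summing (5) and applying Cauchy–Schwarz yields
$$\Psi\lesssim\sqrt{Lu}+\sqrt{SLu(u+2\Psi)}+SLu .$$
Solving for $\Psi$ gives $|f(s)-v_k(s)|\lesssim\sqrt{Lu}+SLu$.

If $(s,k)$ is unknown, some $f\in\mathcal V_k$ has $|f(s)-v_k(s)|>\eta/2$. Therefore, for an absolute constant $c_1>0$,
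$$u\ge\frac{c_1\alpha^2}{L(1+S\alpha)}.\tag{6}$$

*Step 4: counting.* If a trial visits $x$ exactly $m(x)$ times, then
$$Z\le2\sum_x\min\Big\{1,\frac{m(x)}{1+n(x)}\Big\}\le3\sum_x\ln\frac{1+n(x)+m(x)}{1+n(x)} .$$
Summing over trials gives $\sum Z\le3SAL$.

Since $Z\in[0,2]$, we have $\mathbb Ee^{-Z/2}\le1-u/4\le e^{-u/4}$, conditionally on the past. By Ville's inequality, except with probability $e^{-L}$,
$$\sum u\le2\sum Z+4L\le10SAL.$$
If $T_2$ trials were received, this would contradict (6) for $C_1>10/c_1$. The failure probabilities sum to at most $\delta/4$. ∎

## B Proof for Lemma 4.4

**The time $\tau$ is infinite.** The evaluator's guarantee fails with probability at most $\delta/4$. Among $4T$ uniform signs, at least $T$ equal $-1$, except with probability $e^{-T/2}\le e^{-L}$. Outside these events, all estimates are accurate and fewer than $4T$ rounds are played.

In a round with challenger $\star$ at state $s$, the increment of $z_\star$ lies in $[-1,1]$. Its conditional mean is at most $\frac12(v^*(s)-v_\star(s))\le\theta\alpha$. By the Azuma–Hoeffding inequality and a union bound over $n_\star\le4T$, the index $\star$ is removed with probability at most $4Te^{-L}$.

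**Regret of the trials chosen by Exp3.P.** Split $\mathcal R=\mathcal R_++\mathcal R_-$ according to the sign of the round.

We use [19, Theorem 3.2]. With $K$ arms, horizon $n$ and adaptively chosen gains in $[0,1]$, suitably tuned Exp3.P has regret at most $5.15\sqrt{nK\ln(K/\delta')}$ against the best arm, with probability at least $1-\delta'$.

Before each call to Exp3.P, draw a virtual trial of every policy from the current state. Take their scores as the gains, and let the real trial be the one belonging to the selected arm $j$. Pad with zero gains to reach horizon $4T$.

The gain of $\star$ minus the gain of $j$ has conditional mean $v_\star(s)-v_j(s)\ge\Delta_j(s)-\theta\alpha$. The cited bound and Azuma–Hoeffding give, except with probability $\delta/8+e^{-L}$,
$$\mathcal R_+\lesssim\sqrt{KTL}+\theta\alpha T.\tag{7}$$

**Regret of the challengers.** In round $i$, let $s^{(i)}$, $\xi_i$, $Y_i$ and $\Delta^{(i)}$ be the start state, sign, score and regret. Given the sign and the policy that is run, $Y_i+\Delta^{(i)}$ has mean $v^*(s^{(i)})$. This mean does not depend on the sign.

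The variables $\xi_i(Y_i+\Delta^{(i)})$ are therefore martingale differences bounded by $2$. Since $\sum_i\xi_iY_i=\sum_kz_k$, except with probability $e^{-L}$,
$$\mathcal R_--\mathcal R_+=\sum_kz_k-\sum_i\xi_i\big(Y_i+\Delta^{(i)}\big)\le\sum_kz_k+\sqrt{32TL}.\tag{8}$$

Each $z_k$ changes by at most $1$ per update and is frozen once it crosses its threshold. So $z_k\le\sqrt{2n_kL}+\theta\alpha n_k+\mathbf 1\{n_k\ge1\}$. As $\sum_kn_k\le4T$, Cauchy–Schwarz gives
$$\sum_kz_k\lesssim\sqrt{KTL}+\theta\alpha T.$$
Combining this with (7) and (8) bounds $\mathcal R$. The total failure probability is at most $3\delta/8+(4T+3)e^{-L}\le\delta/2$. ∎

## C Proof for Lemma 4.5

Let $g(s,a)=(1-\gamma)(V^*(s)-Q^*(s,a))\in[0,1]$ and $g_t=g(s_t,a_t)$. The Bellman equations give
$$\Delta_k(s)=g(s,\sigma_k(s))+\gamma\,\mathbb E\Delta_k(s'),\tag{9}$$
where $s'$ is the next state under $\sigma_k$. They also give
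$$\ell_t:=(1-\gamma)\big(V^*(s_t)-V^t\big)=\mathbb E_t\sum_{i\ge0}\gamma^ig_{t+i}\in[0,1].$$

Let $\chi_t$ be the indicator that $t$ is an exploitation step and $t<\tau$. It is $\mathcal F_t$-measurable. Put $X_t=(1-\chi_t)g_t$ and split $\ell_t=W_t+U_t$, where
$$W_t=\mathbb E_t\sum_{i\ge0}\gamma^i\chi_{t+i}g_{t+i},\qquad U_t=\mathbb E_t\sum_{i\ge0}\gamma^iX_{t+i}.$$
Any loss after a possible future failure is included in $U_t$.

**Step 1: exploitation contributes at most $\alpha/2$.** When $\chi_t=1$, let $\phi_t=\Delta_{c_t}(s_t)$, where $c_t$ is the index in use. Otherwise let $\phi_t=0$. Before $\tau$, the estimates are accurate and $\star$ is active. Hence
$$0\le\phi_t\le\theta\alpha+4\eta\le\alpha/4.$$

Suppose $\chi_t=1$. If also $\chi_{t+1}=1$, the index either stays the same or changes to one whose true value at $s_{t+1}$ is larger. So in all cases $\phi_{t+1}\le\Delta_{c_t}(s_{t+1})$. By (9), $g_t\le\phi_t-\gamma\mathbb E_t\phi_{t+1}$.

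Suppose $\chi_t=0$. Then $\chi_{t+1}=1$ requires a trial to stop at step $t$, so $\mathbb E_t\phi_{t+1}\le(1-\gamma)\alpha/4$.

In both cases,
$$\chi_tg_t\le\phi_t-\gamma\mathbb E_t\phi_{t+1}+(1-\gamma)\alpha/4 .$$
Taking the discounted sum gives $W_t\le\phi_t+\alpha/4\le\alpha/2$. Every mistake therefore has $U_t>\alpha/2$.

**Step 2: from anticipated gaps to realized gaps.** We have $U_t,X_t\in[0,1]$ and $U_t=\mathbb E_t[X_t+\gamma U_{t+1}]$. It follows that
$$\mathbb E_t[U_{t+1}+2X_t]\ge U_t+(1-\gamma)\mathbb E_t[U_{t+1}+X_t]\ge U_t+U_t/H .$$
Using $e^{-x}\le1-x/2$ on $[0,1]$, we obtain
$$\mathbb E_t\Big[\Big(1-\frac{U_{t+1}}5\Big)e^{-X_t}\Big]\le1-\frac{\mathbb E_t[U_{t+1}+2X_t]}5\le\Big(1-\frac{U_t}5\Big)e^{-U_t/(5H)} .$$
Thus
$$\Big(1-\frac{U_t}5\Big)\exp\Big(\sum_{i<t}\Big(\frac{U_i}{5H}-X_i\Big)\Big)$$
is a nonnegative supermartingale that starts at most at $1$. By Ville's inequality, except with probability $e^{-L}$,
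$$\sum_tU_t\le5H\Big(\sum_tX_t+L+1\Big).\tag{10}$$

**Step 3: from realized gaps to regret.** Let $\Gamma$ be the sum of the gaps $g_t$ in a trial of $(s,k)$. We claim that $\mathbb Ee^{\Gamma/2}\le1+\Delta_k(s)$.

Truncate the trial after $n$ steps and use induction on $n$, for all $s$ at once. The case $n=0$ is clear. With $g=g(s,\sigma_k(s))$, the induction hypothesis and (9) bound the expectation for $n+1$ steps by
$$e^{g/2}\big(1+\gamma\mathbb E\Delta_k(s')\big)=e^{g/2}\big(1+\Delta_k(s)-g\big)\le1+\Delta_k(s).$$
The last inequality uses $1+\Delta_k(s)\le2$. Monotone convergence proves the claim.

Consequently $\exp\sum_i(\Gamma_i/2-\Delta^{(i)})$, indexed by trials, is a supermartingale. Except with probability $e^{-L}$, we get $\sum_i\Gamma_i\le2\mathcal R+2L$.

On $\{\tau=\infty\}$ we have $\sum_tX_t=\sum_i\Gamma_i$. By Step 1 and (10), the number of mistakes is then at most
$$\frac2\alpha\sum_tU_t\le\frac{10H}\alpha(2\mathcal R+3L+1)\le\frac{20H}\alpha(\mathcal R+2L).\qquad∎$$

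## D Proof for Proposition 4.7

Put
$$n=\lfloor S/2\rfloor,\qquad \beta=25\alpha\le\frac1{10},\qquad m=\Big\lfloor\frac1{100\beta^2}\Big\rfloor .$$
Then $mH\ge c_2/\kappa$ for an absolute constant $c_2>0$.

**The common construction.** States are pairs $(y,b)$ with a location $y\in\{1,\dots,n\}$ and a bit $b$. If $S$ is odd, add an unreachable absorbing state. The reward is $b$. Some location–action pairs are *lucky*.

At each step, independently with probability $1-\gamma$, a *refresh* redraws the bit. The new bit has mean $1/2+\beta$ if the pair just played is lucky, and mean $1/2$ otherwise. Without a refresh, the bit is unchanged and the location evolves deterministically. The dynamics of the location will not depend on which pairs are lucky.

An *epoch* is a stretch of steps ending with a refresh. Epoch lengths are independent, with mean $H$ and second moment at most $2H^2$.

Let $I_t$ indicate that a lucky pair is played at step $t$, and let $u_t=(1-\gamma)\mathbb E_t\sum_i\gamma^iI_{t+i}$. Given the current state and action, the next bit has mean $\gamma b_t+(1-\gamma)(1/2+\beta I_t)$. Taking discounted sums gives
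$$(1-\gamma)V^t=\frac{b_t+\gamma/2+\gamma\beta u_t}{1+\gamma}.$$
Let $u_t^*$ be the value of $u_t$ under an optimal policy. Since $\gamma/(1+\gamma)\ge1/3$ and $\beta/24>\alpha$,
$$u_t^*-u_t\ge1/8\quad\Longrightarrow\quad t\text{ is a mistake}.\tag{11}$$

Let $E_{t,i}$ be the event that no refresh occurs at steps $t,\dots,t+i-1$. Define a distribution on location–action pairs by
$$\nu_t(x)=(1-\gamma^2)\sum_{i\ge0}\gamma^{2i}\Pr\big((y_{t+i},a_{t+i})=x\mid\mathcal F_t,E_{t,i}\big).$$
This is the same function of the history in every task of the family. Call its mode $\hat x_t$ the agent's *guess*. If $\hat x_t\ne x$, then $\nu_t(x)\le1/2$, and so
$$(1-\gamma)\mathbb E_t\sum_i\gamma^i\mathbf 1\{E_{t,i},\ (y_{t+i},a_{t+i})\ne x\}=\frac{1-\nu_t(x)}{1+\gamma}\ge\frac14 .\tag{12}$$

We use that, for $0\le z\le1/4$, the divergence between Bernoulli laws with means $1/2$ and $1/2+z$ is at most $4z^2$ in either order.

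**Part (a).** The location advances cyclically at each refresh and otherwise stays fixed. For an action $j\le N$ and a set $B$ of locations, the task $q_{j,B}$ has lucky pairs $B\times\{j\}$. Always playing $j$ is optimal in $q_{j,B}$. It is the only optimal behavior when $B$ contains every location. Let $\pi$ be uniform on the $N$ tasks with this full set $B$. Then $w_0\ge1/N$ for every $q_{j,B}$.

In $q_{j,B}$,
$$u_t^*-u_t=(1-\gamma)\mathbb E_t\sum_i\gamma^i\mathbf 1\{y_{t+i}\in B,\ a_{t+i}\ne j\}.$$
By (11) and (12), step $t$ is a mistake whenever $y_t\in B$ and $\hat x_t\ne(y_t,j)$. Let $M$ count such steps in the first $nm$ epochs. Each location is used in exactly $m$ of these epochs.

Draw $j$ uniformly. Put each location in $B$ independently with probability $\rho=\frac14\sqrt{N/n}\le\frac14$. Condition on the refresh times and on all of the agent's random choices. The history is then a function of the $nm$ redrawn bits. Let $\mathbb P_0$ be the law of fair bits, with expectation $\mathbb E_0$. Let $\mathbb P_{j,y}$ be the law of the bits given $j$ and $y\in B$.

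For a location $z$ and action $a$, let $\Lambda_{z,a}$ be the running likelihood ratio of the bits drawn at $(z,a)$. Each such bit multiplies it by $1\pm2\beta$. Under $\mathbb P_{j,y}$, given the past, a bit drawn at $(z,a)$ has bias:

- $0$, if $a\ne j$;
- $\beta$, if $(z,a)=(y,j)$;
- $\beta\rho\Lambda_{z,j}/(1-\rho+\rho\Lambda_{z,j})\le2\beta\rho\Lambda_{z,j}$, otherwise.

Let $G_z=1+\sum_a(\Lambda_{z,a}-1)^2$, so that $\Lambda_{z,a}^2\le2G_z$ for every $a$. Under $\mathbb P_0$, a bit drawn at $(z,a)$ increases $G_z$ by $4\beta^2\Lambda_{z,a}^2\le8\beta^2G_z$ in conditional expectation. Hence $\mathbb E_0G_z\le e^{8\beta^2m}\le1.1$ throughout. The chain rule now gives
$$\sum_{j\le N}\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,y})\le4\beta^2\big(m+4\rho^2\cdot2.2\,nm\big)\le0.04(1+0.55N)\le0.042N .$$

Fix a step $t$ in these epochs and put $y=y_t$, which is determined by the refresh times. The inequalities of Pinsker and Jensen give
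$$\frac1N\sum_j\mathbb P_{j,y}\big(\hat x_t=(y,j)\big)\le\frac1N+\sqrt{0.021}\le\frac23 .\tag{13}$$
Removing the conditioning, we get $\mathbb EM\ge\rho nmH/3$.

On the other hand, $M$ is at most the total length of the epochs spent in $B$. Since $\rho n\ge1/2$,
$$\mathbb EM^2\le2H^2m^2\,\mathbb E|B|^2\le6(\rho nmH)^2 .$$
By the Paley–Zygmund inequality, with probability at least $1/216$,
$$M\ge\frac{\rho nmH}6=\frac{\sqrt{Nn}\,mH}{24}.$$
Some fixed $(j,B)$ attains at least this probability, which proves (a).

**Part (b).** Arrange the locations in a balanced binary tree. Three actions move to the parent or to one of the two children, staying in place if that node is absent. The other $A-3$ actions stay in place.

There are $n(A-3)\ge SA/12$ pairs of the latter kind. Choose $N$ of them, and let $q_j$ be the task in which only the $j$-th is lucky. Let $\pi$ be uniform on these tasks, so that $w_0\ge1/N$. By convexity,
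$$\mathrm{KL}(q_j\|q_{j'})\le4(1-\gamma)\beta^2=2500\kappa\qquad\text{for all }j,j'.$$
Hence $d_\pi\le2500\kappa$.

Any location can be reached within $2\log_2S\le H/8$ steps, so $u_t^*\ge7/8$. If the guess is not the lucky pair, (12) gives $u_t\le3/4$. By (11), every wrong guess is a mistake.

Draw $j$ uniformly and let $M$ count the wrong guesses in the first $Nm$ epochs. Condition as in (a), and let $\mathbb P_j$ be the law of the bits in $q_j$. Each bit is biased in at most one task, so
$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\beta^2Nm\le0.04N.$$
As in (13), each guess is correct with probability at most $2/3$. Thus $\mathbb EM\ge NmH/3$ and $\mathbb EM^2\le2(NmH)^2$. Paley–Zygmund gives $M\ge NmH/6$ with probability at least $1/72$. Fixing a suitable $j$ proves (b). ∎
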